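\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{deff}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\TT}{\mathsf{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Time Complexity of Differentially Private Non-Convex Optimization on Asynchronous Decentralized Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous decentralized training is used for its speed, and differential privacy is added to protect the training data. We determine how much of the speed survives. Consider finding a point with gradient norm at most $\alpha$ for a smooth, Lipschitz, non-convex loss in dimension $d\ge\alpha^{-2}$. We prove that every differentially private algorithm needs $\tilde\Omega(\sqrt d/\alpha^2)$ gradient evaluations. Only the final output is required to be private, so the bound covers algorithms with arbitrary hidden computation, and it holds for datasets of any polynomial size. On a network with arbitrary worker speeds and link delays, the optimal wall-clock time is, up to logarithms, $\alpha^{-2}$ times the time needed to collect $\sqrt d$ gradients at one worker. A variance-reduced method attains both bounds. It follows that in high dimension the best gradient norm achievable in nearly linear time from $n$ records is $\tilde\Theta((\sqrt d/n)^{1/2})$, and that the known rate $(\sqrt d/n)^{2/3}$ requires superlinear time. The proof constructs a loss on which an algorithm that advances too quickly can only reach stationary points that identify one of its records.
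\end{abstract}

\section{Introduction}
In distributed learning, $K$ workers use a dataset $S=(\xi_1,\dots,\xi_n)$, drawn from a distribution $\mathcal D$, to minimize an empirical or a population risk:
\begin{equation}\label{eq:risk}
F_S(\w):=\frac1n\sum_{i=1}^n f(\w;\xi_i),\qquad F_{\mathcal D}(\w):=\E_{\xi\sim\mathcal D}f(\w;\xi),\qquad \w\in\R^d .
\end{equation}
For a non-convex loss $f$, the usual goal is an \emph{$\alpha$-stationary point}, where the gradient has norm at most $\alpha$. Asynchronous decentralized methods~\cite{lian} pursue this goal without a fixed server and without waiting for slow workers. Xu, Zhang and Wang~\cite{xu} made such a method differentially private. Their algorithm, A(DP)$^2$SGD, keeps the $O(1/\sqrt T)$ convergence rate of SGD, and in their experiments it is much faster than private synchronous SGD when some workers are slow.

This leaves open how fast private non-convex training can be. On the side of upper bounds there is a gap between fast and accurate methods. For constant privacy budget, linear-time algorithms reach $\alpha=\tilde O(n^{-1/3}+(\sqrt d/n)^{1/2})$~\cite{arora}, while slower algorithms reach $\tilde O((\sqrt d/n)^{2/3})$ on the empirical risk~\cite{arora,tran}. For smooth convex losses, the analogous gap in excess risk was closed by linear-time algorithms that keep their iterates hidden~\cite{fkt}.

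On the side of lower bounds, hidden iterates are the obstacle. A private estimate of a single gradient needs about $\sqrt d$ records, but an algorithm does not have to release its gradients. It could follow the whole optimization path non-privately and pay for privacy once, at the end. Its output has only $d$ coordinates and cannot retain all the steps that led to it.

In this paper we show that an algorithm must nevertheless pay at every step. Our contributions are as follows.
\begin{itemize}
\item We prove that private non-convex optimization needs $\tilde\Omega(\sqrt d/\alpha^2)$ gradient evaluations when $d\ge\alpha^{-2}$. The proof extends to any asynchronous decentralized network, where it gives a lower bound on wall-clock time (Theorem~\ref{the:lower}). This is the main result.
\item We match the bound up to logarithmic factors with a simple variant of known variance-reduced methods (Theorems~\ref{the:utility} and~\ref{the:privacy}).
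\item We deduce that the exponent $1/2$ is optimal in nearly linear time, and that the exponent $2/3$ costs $\tilde\Theta(n^{4/3}d^{-1/6})$ evaluations in high dimension (Proposition~\ref{prop:linear}).
\end{itemize}
The condition $d\ge\alpha^{-2}$ describes exactly the range in which $\sqrt d/\alpha^2$ is at least the non-private complexity $\alpha^{-3}$~\cite{spider,arjevani}. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(nd/(\alpha\delta))$.

\section{Related Work}
\subsection{Differential Privacy}
\begin{deff}[$(\epsilon,\delta)$-DP~\cite{dwork}]
A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in O]\le e^\epsilon\Pr[\mathcal M(S')\in O]+\delta$ for every set $O$ of outputs and all datasets $S,S'$ that differ in one record.
\end{deff}
The best known rates for private stationary points are due to Arora \emph{et al.}~\cite{arora}, Tran and Cutkosky~\cite{tran}, and Lowy \emph{et al.}~\cite{lowy}. The last of these improves the exponent $2/3$ in low dimension using the exponential mechanism. Arora \emph{et al.} also prove the sample lower bound $n=\Omega(\sqrt d/(\epsilon\alpha))$.

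The closest work on running time is by Menart and Nikolov~\cite{menart}, who study excess risk $\alpha$ for convex losses. For non-smooth losses in high dimension they prove a bound of order $\sqrt d/\alpha^2$, assuming that the optimizer sees gradients only through a private proxy oracle. Without that assumption, their bound for smooth losses has the privacy term $\sqrt d/\alpha$, the cost of one mean estimation. To our knowledge, no earlier bound shows that this cost must be paid repeatedly when only the output is private.

\subsection{Differentially Private Distributed Learning}
A(DP)$^2$SGD~\cite{xu} and \textsc{Decor}~\cite{decor} come with guarantees for specific decentralized algorithms. Without privacy, Tyurin and Richt\'arik~\cite{tr1,tr2} introduced the time model that we use, and determined optimal time complexities for non-convex stochastic optimization in it, up to logarithms in the decentralized case.

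Our construction borrows several ideas. Chains of hidden directions and the soft projection that protects them are from Carmon \emph{et al.}~\cite{carmon}. Smoothly selecting one active link follows Arjevani \emph{et al.}~\cite{arjevani}. The correlation tests come from fingerprinting and tracing attacks~\cite{buv,dssuv}. A forward-moving tube inside an opposing background goes back to Hirsch, Papadimitriou and Vavasis~\cite{hpv}. Two ingredients are new: a gate that turns privacy of the output into a constraint on every intermediate step, and a smooth magnifier that lets this gate detect very small correlations.

\section{The Algorithm}
We first describe the method that attains the lower bound. It combines the normalized steps of SPIDER~\cite{spider}, the tree of noisy gradient differences of~\cite{arora}, and the collection of gradients at a pivot worker from~\cite{tr2}.

Worker $k$ needs time $h_k>0$ to evaluate one gradient. A message from $k$ to $k'$ takes time $\Delta_{kk'}$, the shortest-path distance in the weighted communication graph. For $B\ge1$, define the \emph{collection time}
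\begin{equation}\label{eq:T}
\TT(B):=\min_{k^*\in[K]}\ \min\Big\{s\ge0:\ \sum_{k=1}^K\Big\lfloor\frac{(s-\Delta_{k^*k})_+}{h_k}\Big\rfloor\ge B\Big\}.
\end{equation}
This function is nondecreasing. Multiplying $s$ by a positive integer $a$ multiplies each summand by at least $a$, so
\begin{equation}\label{eq:subadd}
\TT(aB)\le\lceil a\rceil\,\TT(B)\qquad(a\ge1).
\end{equation}

Let $H=2^V$ be the least power of two with $H\ge16/\alpha$, and set
\[
\eta=\frac1H,\qquad T=H^2,\qquad \chi=3\sqrt{\log(3T/\delta)},\qquad B=\big\lceil2(V+1)H+\chi\sqrt{2(V+1)d}\,\big\rceil .
\]
Fix a pivot $k^*$ attaining $\TT(B)$, and integers $0\le B_k\le(\TT(B)-\Delta_{k^*k})_+/h_k$ that sum to $B$. The \emph{level} $i(t)$ of iteration $t$ is the largest $i\le V$ such that $2^i$ divides $t$. Iteration $t$ uses a batch of $2^{i(t)}B$ records, of which worker $k$ processes $2^{i(t)}B_k$. There are two ways to draw it.
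\begin{itemize}
\item \textbf{Shared data}: The target is $F=F_S$, all workers can read $S$, and each batch is a fresh uniformly random subset of $S$.
\item \textbf{Local data}: The target is $F=F_{\mathcal D}$, worker $k$ holds at least $(V+1)TB_k$ of the records, and it uses each of them in at most one batch.
\end{itemize}
Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[htbp]
\caption{Private tree-based descent (logical view)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization}: $\w^0=0$.
\For{$t=0,\dots,T-1$}
\State Let $i=i(t)$ and $t'=t-2^i$. The pivot sends the required iterates to the workers with $B_k>0$.
\State For each record $\xi$ in the batch, compute $\nabla f(\w^t;\xi)$ if $i=V$, and $\nabla f(\w^t;\xi)-\nabla f(\w^{t'};\xi)$ otherwise.
\State The pivot averages these vectors and adds $\mathcal N(0,(\chi\eta/B)^2\mathbf I)$, obtaining $\mathbf m^t$.
\State Set $\mathbf g^t=\mathbf m^t$ if $i=V$, and $\mathbf g^t=\mathbf g^{t'}+\mathbf m^t$ otherwise.
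\State Update $\w^{t+1}=\w^t-\eta\,\mathbf g^t/\|\mathbf g^t\|$.
\EndFor
\State \textbf{Output}: $\hat\w$ drawn uniformly from $\w^0,\dots,\w^{T-1}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
We state the guarantees of Algorithm~\ref{alg} and then the matching lower bound. All proofs of theorems are in the appendices.

\begin{assum}[Losses]\label{as:loss}
For every record $\xi$, the function $f(\cdot;\xi)$ is $1$-Lipschitz, has a $1$-Lipschitz gradient, and satisfies $f(0;\xi)-\inf_\w f(\w;\xi)\le1$. We call such a loss \emph{admissible}.
\end{assum}

\begin{assum}[Algorithms]\label{as:alg}
There are $K\le n$ workers. They access the loss through an oracle that takes a point $\w$ and a record $\xi$ of $S$, and returns $f(\w;\xi)$ and $\nabla f(\w;\xi)$. Worker $k$ makes one call at a time, each lasting $h_k$, and messages take time $\Delta_{kk'}$. An algorithm is $(\epsilon,\delta)$-DP if its output is $(\epsilon,\delta)$-DP for every admissible loss.
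\end{assum}

In the lower bound, all other computation is free, messages have unlimited size, the workers share their random coins, and every worker may call the oracle on every record. The case $K=1$, $h_1=1$ is a trusted curator whose cost is its number of gradient evaluations.

\subsection{Utility Guarantee}
\begin{theorem}\label{the:utility}
Let $\alpha,\delta\in(0,1)$, and with shared data suppose that $n\ge HB$. Algorithm~\ref{alg} returns $\hat\w$ with $\|\nabla F(\hat\w)\|\le\alpha$ with probability at least $3/4$. It finishes within time
\[
2(V+1)\,T\,\TT(B)=\tilde O\big(\alpha^{-2}\,\TT(\sqrt d+1/\alpha)\big).
\]
\end{theorem}

\subsection{Privacy Guarantee}
\begin{theorem}\label{the:privacy}
With local data, the sequence of all iterates of Algorithm~\ref{alg} is $(1,\delta)$-DP. With shared data and $\epsilon\le1$, it is $(\epsilon,\delta)$-DP whenever $n\ge n_0$, where
\[
n_0=O\big(BH^{3/2}\sqrt{\log(2/\delta)}/\epsilon\big)=\tilde O\big(\sqrt d/(\epsilon\alpha^{3/2})\big).
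\]
\end{theorem}

\subsection{Lower Bound}
\begin{theorem}[Main result]\label{the:lower}
There is an absolute constant $C$ with the following property. Let $\ell=\log(8nd)$, and suppose that
\[
\alpha\le\ell^{-C},\qquad d\ge\alpha^{-2},\qquad n\ge\sqrt d,\qquad \epsilon\le\log n,\qquad\delta\le\frac1{10n}.
\]
On any network, consider any $(\epsilon,\delta)$-DP algorithm that always outputs a point $\hat\w$ within time
\[
\frac{\TT(\sqrt d)}{\alpha^2\,\ell^{C}} .
\]
Then there are an admissible loss and a distribution $\mathcal D$ such that, with probability more than $1/2$ over $S\sim\mathcal D^n$ and the coins, both $\|\nabla F_S(\hat\w)\|>\alpha$ and $\|\nabla F_{\mathcal D}(\hat\w)\|>\alpha$.
\end{theorem}

The hard loss is a chain of about $\alpha^{-2}$ links. Each link hides a vector $u$, and each record holds a noisy copy $u+\zeta_\xi$. Finding an estimate $Y$ that is correlated with $u$ is easy. However, an estimate built from far fewer than $\sqrt d$ records is also noticeably correlated with the noise $\zeta_\xi$ of one of them. The gate to the next link opens only near estimates with no such correlation, and elsewhere it vanishes identically, so it leaks nothing. An algorithm that hurries therefore finds the gate closed. It can still reach stationary points, but those identify one of its records, and a private algorithm cannot output them.

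The main technical difficulty is smoothness. The estimates that the gate must reject lie within distance about $d^{-1/4}$ of estimates that it must accept. We add registers that store $Y$ at geometrically increasing resolutions, and we make every approximate stationary point fill them correctly. The magnified estimate is then a smooth function of the registers, at only a polylogarithmic cost.

Combining the three theorems with~\eqref{eq:subadd} gives the optimal time.

\begin{prop}[Optimal time]\label{prop:time}
Under the conditions of Theorem~\ref{the:lower}, with $\epsilon\le1$ and $n\ge n_0$, the optimal time to find an $\alpha$-stationary point of $F_S$ under $(\epsilon,\delta)$-DP is
\[
\tilde\Theta\big(\TT(\sqrt d)/\alpha^2\big).
\]
For $\epsilon=1$ the same holds for $F_{\mathcal D}$ with local data. In particular, the optimal number of gradient evaluations is $\tilde\Theta(\sqrt d/\alpha^2)$.
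\end{prop}

Substituting $\alpha\approx(\sqrt d/n)^{1/2}$ and $\alpha\approx(\sqrt d/n)^{2/3}$ shows that the gap between fast and accurate methods cannot be closed.

\begin{prop}[Time versus accuracy]\label{prop:linear}
Fix $c>0$, and let $\epsilon=1$, $\delta=n^{-2}$ and $d\le n^{2-c}$.
\begin{itemize}
\item[1)] If $d\ge n^{2/3+c}$, the best gradient norm achievable with $\tilde\Theta(n)$ gradient evaluations is $\tilde\Theta((\sqrt d/n)^{1/2})$, for both $F_S$ and $F_{\mathcal D}$.
\item[2)] If $d\ge n^{4/5+c}$, attaining the rate $\tilde O((\sqrt d/n)^{2/3})$ for $F_S$ takes $\tilde\Theta(n^{4/3}d^{-1/6})$ evaluations, which exceeds $n$ by a polynomial factor.
\end{itemize}
\end{prop}

\begin{remark}
Theorem~\ref{the:lower} applies to every trust model in which the output is private, including models with malicious participants. In Algorithm~\ref{alg} the pivot sees the sum before noise is added, so the aggregation step must be trusted. We do not claim that the bound is tight when no such aggregation is available.
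\end{remark}

\section{Case Studies}
We evaluate Proposition~\ref{prop:time} in three settings. These are calculations from~\eqref{eq:T}, and we report no experiments.

\paragraph{Case I: Identical learners.} If $h_k=h$ and there are no delays, then $\TT(B)=h\lceil B/K\rceil$. The optimal time is $\tilde\Theta(h\alpha^{-2}(1+\sqrt d/K))$. The speedup is linear up to about $\sqrt d$ workers and stops there.

\paragraph{Case II: One very slow learner.} If one of $K\ge2$ identical workers is slowed down arbitrarily, $\TT$ at most doubles. This agrees with the robustness to stragglers observed in~\cite{xu}.

\paragraph{Case III: A ring.} With delay $\Delta$ on each edge, $\TT(B)=\Theta(h+hB/K+\min\{hB,\sqrt{h\Delta B}\})$. When $\Delta=h$, private training takes time $\tilde\Omega(h\,d^{1/4}/\alpha^2)$, however many workers the ring contains.

\section{Conclusion}
In dimension $d\ge\alpha^{-2}$, a private algorithm for non-convex optimization must gather about $\sqrt d$ gradients for each of about $\alpha^{-2}$ steps, even if it never releases an intermediate iterate. Up to logarithms, this determines its gradient complexity and its wall-clock time on every network. The result concerns computation. It does not determine how many records an algorithm with unlimited time needs.

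\section*{Broader Impact Statement}
This work is theoretical. It can help practitioners budget computation for private training, and it identifies speedups that are impossible without further assumptions on the loss. The hard instance is artificial, and losses that arise in applications may be easier.

{\small
\begin{thebibliography}{99}
\bibitem{decor} Y.~Allouah, A.~Koloskova, A.~El Firdoussi, M.~Jaggi, and R.~Guerraoui. The privacy power of correlated noise in decentralized learning. In \emph{ICML}, 2024.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
\bibitem{arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. In \emph{ICML}, 2023.
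\bibitem{bbg} B.~Balle, G.~Barthe, and M.~Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In \emph{NeurIPS}, 2018.
\bibitem{bw} R.~Baraniuk and M.~Wakin. Random projections of smooth manifolds. \emph{Foundations of Computational Mathematics}, 2009.
\bibitem{buv} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem{dwork} C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor. Our data, ourselves: Privacy via distributed noise generation. In \emph{EUROCRYPT}, 2006.
\bibitem{dr} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
\bibitem{dssuv} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.
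\bibitem{spider} C.~Fang, C.~J.~Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem{fkt} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. In \emph{STOC}, 2020.
\bibitem{hpv} M.~Hirsch, C.~Papadimitriou, and S.~Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{Journal of Complexity}, 1989.
\bibitem{kov} P.~Kairouz, S.~Oh, and P.~Viswanath. The composition theorem for differential privacy. In \emph{ICML}, 2015.
\bibitem{lian} X.~Lian, W.~Zhang, C.~Zhang, and J.~Liu. Asynchronous decentralized parallel stochastic gradient descent. In \emph{ICML}, 2018.
\bibitem{lowy} A.~Lowy, J.~Ullman, and S.~Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. In \emph{ICML}, 2024.
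\bibitem{menart} M.~Menart and A.~Nikolov. On the gradient complexity of private optimization with private oracles. arXiv preprint, 2025.
\bibitem{rr} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NeurIPS}, 2007.
\bibitem{tran} H.~Tran and A.~Cutkosky. Momentum aggregation for private non-convex ERM. In \emph{NeurIPS}, 2022.
\bibitem{tr1} A.~Tyurin and P.~Richt\'arik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. In \emph{NeurIPS}, 2023.
\bibitem{tr2} A.~Tyurin and P.~Richt\'arik. On the optimal time complexities in decentralized stochastic asynchronous optimization. In \emph{NeurIPS}, 2024.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{xu} J.~Xu, W.~Zhang, and F.~Wang. A(DP)$^2$SGD: Asynchronous decentralized parallel stochastic gradient descent with differential privacy. arXiv:2008.09246, 2020.
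\end{thebibliography}}

\appendix
\section{Proofs of Theorems~\ref{the:utility} and~\ref{the:privacy}}
Every step has length $\eta$, and $2^V\eta=1$. So at level $i$, each record contributes a vector of norm at most $2^i\eta$. At most $T/2^i$ iterations have level $i$, which gives
\begin{equation}\label{eq:levels}
\sum_t2^{i(t)}\le(V+1)T,\qquad\sum_t4^{i(t)}\le2TH .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{the:utility}]
Given the past, $\mathbf m^t$ is an unbiased estimate of the corresponding gradient or gradient difference of $F$, with variance at most $\eta^2(H/B+d\chi^2/B^2)\le\eta^2/(V+1)$. The error $\mathbf g^t-\nabla F(\w^t)$ is a sum of at most $V+1$ such martingale differences, so its second moment is at most $\eta^2$. Smoothness gives
\[
F(\w^{t+1})\le F(\w^t)-\eta\|\nabla F(\w^t)\|+2\eta\|\mathbf g^t-\nabla F(\w^t)\|+\eta^2/2 .
\]
Summing over $t$, we get $\E\|\nabla F(\hat\w)\|\le1/(\eta T)+5\eta/2\le\alpha/4$, and Markov's inequality applies.

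At level $i$, a worker with $B_k>0$ returns its sum within time $2\Delta_{k^*k}+2^{i+1}B_kh_k\le2^{i+1}\TT(B)$. The time bound follows from~\eqref{eq:levels} and~\eqref{eq:subadd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:privacy}]
Gaussian noise whose standard deviation exceeds $\sqrt{2\log(1.25/\delta_0)}$ times the sensitivity gives $(1,\delta_0)$-DP~\cite{dr}. Each batch average has sensitivity $2\eta/B$, so $\mathbf m^t$ is $(1,\delta/(2T))$-DP as a function of its batch. With local data the batches are disjoint, which proves the first claim.

Running a $(1,\delta_0)$-DP mechanism on a uniformly random fraction $a$ of the records is $(\log(1+a(e-1)),a\delta_0)$-DP~\cite{bbg}. With shared data, iteration $t$ is therefore $(\epsilon_t,\delta/(2T))$-DP for $\epsilon_t=2^{i(t)+1}B/n$. The adaptive composition of $(\epsilon_t,\delta_t)$-DP mechanisms is $(\Sigma/2+\sqrt{2\Sigma\log(1/\delta')},\ \delta'+\sum_t\delta_t)$-DP, where $\Sigma=\sum_t\epsilon_t^2$~\cite{kov}. Here $\Sigma\le8H^3B^2/n^2$ by~\eqref{eq:levels}. Taking $\delta'=\delta/2$ proves the second claim.
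\end{proof}

\section{Lemmas for a Single Link}\label{app:link}
Fix integers $m\ge2$ and $1\le J\le\ell$, and put $M=2^J$. The symbol $\Lambda$ denotes a power $\ell^{O(1)}$ with an absolute exponent, which may change from line to line. We write $D$ for derivatives and use operator norms. Fix a smooth nondecreasing $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\subsection{The Magnifier}
The first lemma folds $\R^m$ into a bounded set with bounded curvature. It combines Fourier features~\cite{rr} with a random projection of a manifold~\cite{bw}.

\begin{lemma}\label{lem:phi}
There are $m'=O(m\log m)$ and a smooth map $\phi:\R^m\to\R^{m'}$ such that, everywhere,
\[
\|\phi\|\le2,\qquad\|D\phi^\top D\phi-\mathbf I\|\le\tfrac18,\qquad\|D^2\phi\|\le5,\qquad\|D^3\phi\|\le5 .
\]
\end{lemma}
\begin{proof}
Let $\phi_0(v)=2^{-m/2}(\cos\ip av,\sin\ip av)_{a\in\{\pm1\}^m}$. For unit vectors $h_1,\dots,h_k$ and uniform $a$,
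\[
\|D^k\phi_0(v)[h_1,\dots,h_k]\|^2=\E_a\prod_{i\le k}\ip a{h_i}^2 .
\]
This equals $1$ for $k=0,1$. By the H\"older and Khintchine inequalities it is at most $3,15,105$ for $k=2,3,4$.

Let $\mathcal X$ be the set of all vectors $D^k\phi_0(v)[h_1,\dots,h_k]$ with $k\le3$ and $\|h_i\|\le1$. It contains $0$ and has radius at most $4$. By periodicity we may take $v\in[0,2\pi]^m$. So $\mathcal X$ is a union of four $O(1)$-Lipschitz images of subsets of a ball of radius $O(\sqrt m)$ in $\R^{4m}$, and its covering number at scale $s\le4$ is at most $(O(\sqrt m)/s)^{4m}$.

Let $\mathbf G$ be a standard Gaussian matrix with $m'$ rows. The matrix deviation inequality and Dudley's inequality~\cite[Sections 9.1 and 8.1]{vershynin} bound $\E\sup_{v\in\mathcal X}\big|\|\mathbf Gv\|-\sqrt{m'}\|v\|\big|$ by a constant times the integral over $s$ of the square root of the log covering number. This is $O(\sqrt{m\log m})$. Hence for some $m'=O(m\log m)$ and some $\mathbf G$, the map $\mathbf G/\sqrt{m'}$ changes every norm in $\mathcal X$ by at most $1/20$. Take $\phi=\mathbf G\phi_0/\sqrt{m'}$.
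\end{proof}

A link acts on $x=(\tau,y,c)$, which consists of a clock $\tau\in\R$, a coarse estimate $y\in\R^m$, and registers $c=(c_1,\dots,c_J)\in(\R^{m'})^J$. Put $a_j=\psi(\tau-j)$ and $y_0=y$, and for $j=1,\dots,J$ define
\begin{equation}\label{eq:rec}
r_j=c_j-a_j\,\phi(2^jy_{j-1}),\qquad y_j=y_{j-1}+a_{j+1}2^{-j}D\phi(2^jy_{j-1})^\top r_j .
\end{equation}
As the clock advances, register $j$ is first written and then used to correct the estimate at resolution $2^{-j}$. Let $r=(r_1,\dots,r_J)$ be the residual, $Y=y_J$ the decoded estimate, and $\mu=\prod_{j\le J}(1+a_j)$ the current magnification. These are fixed smooth functions of $x$. We have $1\le\mu\le M$, with $\mu=M$ for $\tau\ge J+1$, and $\mu',\mu''=O(\mu)$.

\begin{lemma}\label{lem:mag}
The following hold at every $x$ with $\tau\le1$ or $\|r\|\le1/40$.
\begin{itemize}
\item[1)] $\|Dr\|,\|D^2r\|\le\Lambda$, and $\|DY\|,\|D^2Y\|\le\Lambda/\mu$, and $\|Y-y\|\le1$.
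\item[2)] For any vectors $\dot r$ and $\dot v$ there is a direction $h$ with zero clock component such that $Dr[h]=\dot r$, $\mu DY[h]=\dot v$, and $\|h\|\le\Lambda(\|\dot r\|+\|\dot v\|)$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\tau\le1$, all $a_j$ vanish together with their derivatives. Then $(r,Y)$ agrees with $(c,y)$ to all orders, and both claims are clear.

Otherwise let $k=\min\{\lfloor\tau\rfloor,J\}$. Then $2^{k-1}\le\mu\le2^k$. Near $x$ we have $Y=y_k$, and $r_j=c_j$ for $j>k$. In terms of $v_j=2^jy_j$, the recursion~\eqref{eq:rec} reads
\begin{equation}\label{eq:recv}
r_j=c_j-a_j\phi(2v_{j-1}),\qquad v_j=2v_{j-1}+a_{j+1}D\phi(2v_{j-1})^\top r_j .
\end{equation}

1) For $j\le k-2$ we have $a_j=a_{j+1}=1$ to all orders. So $v_j=\Pi(2v_{j-1},c_j)$, where
\[
\Pi(v,c)=v+D\phi(v)^\top(c-\phi(v)).
\]
At the point in question,
\[
\|\partial_v\Pi\|\le\|\mathbf I-D\phi^\top D\phi\|+\|D^2\phi\|\,\|r_j\|\le\tfrac14,\qquad\|\partial_c\Pi\|\le2,\qquad\|D^2\Pi\|=O(1).
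\]
Thus $\|Dv_j\|\le\frac12\|Dv_{j-1}\|+2$, which gives $\|Dv_j\|\le4$. In turn $\|D^2v_j\|\le\frac12\|D^2v_{j-1}\|+O(1)$, which gives $\|D^2v_j\|=O(1)$. By~\eqref{eq:recv}, the remaining two steps $j=k-1,k$ change these bounds only by constants. So $v_j$ and $r_j$ have first and second derivatives of norm $O(1)$ for all $j\le k$. The derivative bounds follow because $Y=2^{-k}v_k$. Also $\|Y-y\|\le\sum_j2^{-j}\cdot2\|r_j\|\le1$.

2) At fixed $\tau$, the map $(y,c)\mapsto(y,r)$ is a triangular diffeomorphism. So a direction is specified by the variations $\dot v_0$ of $y$ and $\dot r$ of $r$. Differentiating~\eqref{eq:recv} gives, for $j\le k$,
\[
\dot v_j=2(\mathbf I+E_j)\dot v_{j-1}+a_{j+1}D\phi^\top\dot r_j,\qquad \dot c_j=\dot r_j+2a_jD\phi\,\dot v_{j-1},
\]
where $\|E_j\|\le5\|r_j\|\le1/8$. For $j>k$ we have $\dot c_j=\dot r_j$. Set $\dot v_k=2^k\dot v/\mu$ and solve the first equation backward. Then $\|\dot v_{j-1}\|\le\frac47(\|\dot v_j\|+2\|\dot r_j\|)$. Hence every $\dot v_j$ and $\dot c_j$ has norm $O(\|\dot r\|+\|\dot v\|)$.
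\end{proof}

\subsection{The Link Function}
For $z\in\R^m$ define
\[
g(y;z)=\|y\|^2-2\ip yz+\tfrac12,\quad s=\mu\,g(Y;z),\quad\rho=\kappa(\tau)\big(1600\|r\|^2+s_+^2\big),\quad\beta(x;z)=(1-\rho)_+^2,
\]
where $\kappa(\tau)=(30J)^{-4(1-\psi(\tau))}$. We call $\{\rho\le1\}$ the \emph{tube}. For $\|z\|\le2$ it has three properties.
\begin{itemize}
\item[(T1)] If $\tau\le0$ and $\|(y,c)\|\le10J+1$, then $\rho\le1/2$. Indeed, here $r=c$, $Y=y$, $\mu=1$ and $\kappa=(30J)^{-4}$.
\item[(T2)] If $\tau\ge1$ and $\rho\le1$, then $\|(y,c)\|<10J$. Indeed, $\|r\|\le1/40$ and $g(Y;z)\le1$. So $\|Y\|\le5$, $\|y\|\le6$, and $\|c\|\le2\sqrt J+1$.
\item[(T3)] Lemma~\ref{lem:mag} applies throughout the tube, and there $\|r\|,s_+,\|Y\|\le\Lambda$. Hence the first two derivatives of $s$ are bounded by $\Lambda$ on the part of the tube where $s\ge0$. The gradient $\nabla\beta=-2(1-\rho)_+\nabla\rho$ is locally Lipschitz and vanishes outside the tube. It is therefore globally bounded by $\Lambda$ and $\Lambda$-Lipschitz.
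\end{itemize}
Define three scalar functions by $\Theta(0)=\omega(0)=0$, $A(-1)=1$, and
\[
\Theta'(\tau)=2\psi(\tau-J-2)-1,\qquad A'(\tau)=2\psi(\tau+1)\psi(J+4-\tau),\qquad\omega'(v)=\psi(v-10J).
\]
Then $\Theta\ge-(J+3)$ and $1\le A\le2J+11$, and $A'=2$ on $[0,J+3]$. The link function is
\[
\cL(x;z)=\cL_0(x)-A(\tau)\beta(x;z),\qquad\cL_0(x)=\Theta(\tau)+A(\tau)+\omega(\|(y,c)\|).
\]
It pushes the clock forward in the middle of the tube and backward outside it.

\begin{lemma}\label{lem:stat}
There is $\nu=\ell^{-O(1)}$ with the following property. If $3/4\le\|u\|^2\le5/4$ and $\|\nabla\cL(x;u)\|\le\nu$, then
\[
\tau\ge J+2,\qquad1600\|r\|^2\le\tfrac1{100},\qquad\|Y\|\le3,\qquad\ip Yu\ge\tfrac15 .
\]
\end{lemma}
\begin{proof}
Write $\omega'$ for $\omega'(\|(y,c)\|)$. Note that $g(y;u)=\|y-u\|^2-(\|u\|^2-\frac12)$. We first show that at every $x$,
\begin{equation}\label{eq:wall}
\|\nabla_{y,c}\cL\|\ge\big(\rho(1-\rho)_++\omega'\big)/\Lambda .
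\end{equation}

Suppose $\tau\le1$, and take the direction $h=(0,y-u,c)$. Since $Dg[h]=2\|y-u\|^2\ge2g$, we have $D\rho[h]\ge2\rho$. If $\omega'>0$, then $\|(y,c)\|\ge10$, and the derivative of $\|(y,c)\|$ along $h$ is at least $\|h\|/2$. Thus $D\cL[h]\ge4\rho(1-\rho)_++\omega'\|h\|/2$. Since $\|h\|\le\Lambda$ when $\rho<1$, this gives~\eqref{eq:wall}.

Suppose $\tau>1$. If $\rho\ge1$, then $\|\nabla_{y,c}\cL\|=\omega'$. If $\rho<1$, then $\omega'=0$ by (T2). Apply Lemma~\ref{lem:mag} with $\dot r=r$, with $\dot v=0$ if $s\le0$, and with $\dot v=s(Y-u)/(2\|Y-u\|^2)$ if $s>0$. In the latter case $\|Y-u\|\ge1/2$. We obtain $h$ with $\|h\|\le\Lambda$ and $D\rho[h]=2\rho$, so $D\cL[h]\ge4\rho(1-\rho)$. This proves~\eqref{eq:wall}.

By (T3), $|A\,\partial_\tau\beta|\le\Lambda(1-\rho)_+\sqrt\rho\le\Lambda\sqrt{\rho(1-\rho)_+}$. So for a small enough $\nu=\ell^{-O(1)}\le1/4$, the hypothesis and~\eqref{eq:wall} imply
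\[
\omega'<1,\qquad\rho(1-\rho)_+\le\tfrac1{200},\qquad|A\,\partial_\tau\beta|\le\tfrac14 .
\]
The bound $|\partial_\tau\cL|\le1/4$ now yields
\begin{equation}\label{eq:clock}
|\Theta'+A'(1-\beta)|\le\tfrac12 .
\end{equation}
Moreover, either $\rho\le0.01$ or $\rho\ge0.99$.

If $\rho\ge0.99$, then $\beta\le10^{-4}$, and (T1) together with $\omega'<1$ forces $\tau>0$. For $0<\tau\le J+3$ we have $\Theta'\ge-1$ and $A'=2$. For larger $\tau$ we have $\Theta'=1$ and $A'\ge0$. Both cases contradict~\eqref{eq:clock}.

So $\rho\le0.01$, and $A'(1-\beta)\le0.04$. Then~\eqref{eq:clock} gives $\Theta'>-1$, which means $\tau>J+2$. Here $\kappa=1$, so $1600\|r\|^2\le0.01$ and $g(Y;u)\le0.1$. The last inequality gives $\ip Yu\ge1/5$ and $\|Y-u\|\le1$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $\|u\|\le2$, and let $\zeta$ be a random vector with $\|u+\zeta\|\le2$ and $\|\E\,\zeta\zeta^\top\|\le\sigma^2$. Then for every $x$,
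\[
\|\E\,\nabla\cL(x;u+\zeta)-\nabla\cL(x;u)\|\le\Lambda M\sigma .
\]
\end{lemma}
\begin{proof}
We may assume that $x$ lies in the tube of some $z$ with $\|z\|\le2$, since otherwise the difference is zero. Then Lemma~\ref{lem:mag} applies, and $\|r\|,\|Y\|\le\Lambda$. Fix a unit direction $h$, and denote derivatives along it by dots. With $e=2\mu\ip{Y-z}{\dot Y}$,
\[
D(A\beta)[h]=\dot A(1-\rho)_+^2-2A(1-\rho)_+\Big[\frac{\dot\kappa}\kappa\rho+3200\kappa\ip r{\dot r}+2\kappa s_+\Big(\frac{\dot\mu}\mu s_++e\Big)\Big].
\]
This depends on $z$ only through $(s,e)$, and $|e|\le\Lambda$ whenever $\|z\|\le2$. It is constant for $s\le0$ and zero for $s\ge\kappa^{-1/2}$. So it is $\Lambda$-Lipschitz in $(s,e)$ over this range of $e$.

Replacing $u$ by $u+\zeta$ changes $s$ by $-2\mu\ip Y\zeta$ and $e$ by $-2\mu\ip{\dot Y}\zeta$. By Cauchy--Schwarz, both changes have mean absolute value at most $\Lambda M\sigma$.
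\end{proof}

\section{Proof of Theorem~\ref{the:lower}}
We use absolute constants $C_1$, $C_2$ and $C$, chosen sufficiently large in this order. The exponents hidden in $\Lambda$ do not depend on them. Set
\[
m=\Big\lfloor\frac d{\ell^3}\Big\rfloor,\qquad\theta=\frac\ell{\sqrt m},\qquad b=\Big\lfloor\frac{\sqrt m}{\ell^{C_1}}\Big\rfloor,\qquad N=\Big\lfloor\frac1{\alpha^2\ell^{C_2}}\Big\rfloor,\qquad P=100n^2,
\]
and let $M=2^J$ be the least power of two with $M\ge100\sqrt b$. Since $d\ge\alpha^{-2}\ge\ell^{2C}\ge4^C$, we may assume that $\ell$ exceeds any absolute constant, and that $m\ge\ell^{10}$, $b\ge1$, $N\ge2$ and $J\le\ell$. The vector $x$ of Appendix~\ref{app:link} has at most $d/2$ coordinates. We write $\w=(x,p)$, where $p$ consists of the remaining ones.

By~\eqref{eq:subadd}, $(N-1)\TT(b)\ge\TT(\sqrt d)/(\alpha^2\ell^C)$. It therefore suffices to treat algorithms that stop by time $(N-1)\TT(b)$. Since $\TT(b)\le bh_k$ for every $k$, such an algorithm makes at most $KNb\le nd^2$ calls. We call a probability \emph{negligible} if it is at most $(nd)^{O(1)}e^{-\Omega(\ell^2)}$.

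\subsection{The Hard Loss}
Let $\mathcal D$ be uniform on $[P]$. For each link $t\in[N]$ and each $\xi\in[P]$, draw independent vectors $u_t,\zeta_{t,\xi}\sim\mathcal N(0,\mathbf I_m/m)$, and put $z_{t,\xi}=u_t+\zeta_{t,\xi}$. Independently, draw a uniformly random orthonormal system $e_1,\dots,e_N$ in the space of $p$.

\paragraph{Gates.} The acceptable estimates for link $t$ form the closed convex set
\[
U_t=\big\{y:\ \|y\|\le3,\ \ \ip y{u_t}\ge\tfrac15,\ \ |\ip y{\zeta_{t,\xi}}|\le\theta\text{ for all }\xi\in[P]\big\}.
\]
The gate of link $t$ is
\[
\cG_t(x)=\psi(\tau-J-1)\ \psi(2-3200\|r\|^2)\ \psi\big(1-M^2\dist(Y,U_t)^2\big),
\]
with $\cG_t=0$ if $U_t$ is empty. The squared distance to a convex set has a $2$-Lipschitz gradient. On the support of $\cG_t$ we have $\mu=M$ and $\|r\|\le1/40$, so the first two derivatives of $MY$ are bounded by $\Lambda$ there. Hence $\nabla\cG_t$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.

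With $\nu$ from Lemma~\ref{lem:stat}, fix $\gamma=\ell^{-O(1)}\le\nu$ such that $\gamma\|\nabla\cG_t\|\le\nu/3$, and let $\nu_1=\gamma/20$.

\paragraph{Selecting the active link.} For $q\in\R^N$ put
\[
\vartheta_t=\tfrac\pi2\psi(|q_t|-1),\qquad\lambda_t(q)=\cos^2\vartheta_t\prod_{t'<t}\sin^2\vartheta_{t'} .
\]
\begin{lemma}\label{lem:weights}
For all $q$ and $h$, $\sum_t\lambda_t\le1$, $\sum_t|D\lambda_t[h]|=O(\|h\|)$, and $\sum_t|D^2\lambda_t[h,h]|=O(\|h\|^2)$.
\end{lemma}
\begin{proof}
Define unit vectors by $o_{N+1}=1$ and $o_t=(\cos\vartheta_t,\ \sin\vartheta_t\,o_{t+1})$. The $\lambda_t$ are the squares of the first $N$ coordinates of $o_1$. By Cauchy--Schwarz, it suffices to bound the first two derivatives of $o_1$ by constants.

Move $\vartheta$ along a unit direction $h$, and let $H_t=\sum_{t'\ge t}h_{t'}^2$. Then $\|\dot o_t\|^2=h_t^2+\sin^2\vartheta_t\|\dot o_{t+1}\|^2\le H_t\le1$, and
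\[
\ddot o_t=-h_t^2o_t+\big(0,\ 2h_t\cos\vartheta_t\,\dot o_{t+1}+\sin\vartheta_t\,\ddot o_{t+1}\big).
\]
So $\|\ddot o_t\|\le h_t^2+(4h_t^2+\|\ddot o_{t+1}\|^2)^{1/2}$. Backward induction gives $\|\ddot o_t\|\le H_t+2\sqrt{H_t}\le3$. Finally, the coordinatewise map $q\mapsto\vartheta$ has first and second derivatives of norm $O(1)$.
\end{proof}

Let $\Psi(v)=\int_0^v\psi(4|a|-1)\psi(3-|a|)\,da$. This function is bounded and nondecreasing, vanishes on $[-\frac14,\frac14]$, and has $\Psi'(v)=1$ for $\frac12\le|v|\le2$. Define
\[
\Phi(x,q;\xi)=\sum_{t=1}^N\lambda_t(q)\Big[A(\tau)\beta(x;z_{t,\xi})+\gamma\,\cG_t(x)\sin q_t\Big].
\]
Let $\mathcal E$ be the event that $3/4\le\|u_t\|^2\le5/4$ and $\|z_{t,\xi}\|\le2$ for all $t$ and $\xi$. Its complement is negligible. On $\mathcal E$, property (T3) and Lemma~\ref{lem:weights} show that $|\Phi|\le\Lambda$, and that $\nabla\Phi$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz. Fix $\Gamma=\ell^{O(1)}$ with $\Gamma\ge1+\|\nabla\Phi\|$ on $\mathcal E$, and set
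\[
R=\frac{8\Gamma\sqrt N}{\nu_1},\qquad\bar p=\frac p{\sqrt{1+\|p\|^2/R^2}},\qquad q_t=\ip{e_t}{\bar p}.
\]
The unscaled loss is
\begin{equation}\label{eq:loss}
\bar f(x,p;\xi)=\cL_0(x)-\Phi(x,q;\xi)-\Gamma\sum_{t=1}^N\Psi(q_t)+\nu_1R\sqrt{R^2+\|p\|^2}.
\end{equation}

\paragraph{Scaling.} The map $p\mapsto\bar p$ has first derivative of norm at most $1$ and second derivative of norm $O(1/R)$. On $\mathcal E$, the gradient of the two middle terms of~\eqref{eq:loss} with respect to $q$ has norm at most $2\Gamma\sqrt N\le R$. The last term is minimized at $p=0$ and has gradient $\nu_1\bar p$. So there is $\Lambda_0=\ell^{O(1)}$ such that on $\mathcal E$, each $\bar f(\cdot;\xi)$ is $\Lambda_0\sqrt N$-Lipschitz, has a $\Lambda_0$-Lipschitz gradient, and satisfies $\bar f(0;\xi)-\inf\bar f(\cdot;\xi)\le\Lambda_0N$. Therefore
\[
f(\w;\xi)=\frac{\bar f(\sqrt N\,\w;\xi)}{\Lambda_0N}
\]
is admissible on $\mathcal E$. Using $\alpha^{-2}\le d$, choose $C_2$ so that
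\begin{equation}\label{eq:C2}
\alpha\Lambda_0\sqrt N\le\nu_1,\qquad N\le d/4,\qquad R^2\le d/\ell^2 .
\end{equation}
From now on we work with $\bar f$. We say that the algorithm \emph{succeeds} if the empirical or the population risk of $\bar f$ has gradient norm at most $\nu_1$ at its output. By~\eqref{eq:C2}, this holds whenever the corresponding point is $\alpha$-stationary for $f$.

\subsection{Early Stationary Points Identify a Record}
Say that a point $(x,p)$ \emph{accuses} $\xi\in[P]$ if $\|Y(x)\|\le3$ and $|\ip{Y(x)}{\zeta_{t,\xi}}|>\theta$ for some $t$.

A standard Gaussian $k\times m$ matrix has norm at most $\sqrt k+2\sqrt m$ except with probability $2e^{-\Omega(m)}$~\cite[Section 7.3]{vershynin}. Suppose that the records of $S$ are distinct. Since $P\ge n\ge\sqrt m$, except with negligible probability the averages of $\zeta_{t,\xi}\zeta_{t,\xi}^\top$ over $S$ and over $[P]$ have norm at most $\sigma^2$ for every $t$, where $\sigma=3m^{-1/4}$. Let $\mathcal E'$ be the event that the records are distinct, that these bounds hold, and that $\mathcal E$ holds.

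We have $M\sigma\le600\,\ell^{-C_1/2}$. Choose $C_1\ge2$ so that the error in Lemma~\ref{lem:avg} is at most $\nu/3$.

\begin{lemma}\label{lem:accuse}
On $\mathcal E'$, a successful output with $|q_N|<1/4$ accuses some $\xi\in[P]$.
\end{lemma}
\begin{proof}
Let $\bar F$ be the risk whose gradient is small. Let $\upsilon\in\R^N$ be the gradient with respect to $q$ of its two middle terms in~\eqref{eq:loss}, so that $\|\upsilon\|\le2\Gamma\sqrt N=\nu_1R/4$. Then
\[
\nabla_p\bar F=\frac{\mathbf I-\bar p\bar p^\top/R^2}{\sqrt{1+\|p\|^2/R^2}}\sum_t\upsilon_te_t+\nu_1\bar p .
\]
If $\|p\|\ge R$, this has norm at least $\nu_1R(1/\sqrt2-1/4)>\nu_1$. So $\|p\|<R$. Taking the inner product with $e_t$ gives $|\upsilon_t-q_t\ip q\upsilon/R^2|\le2\nu_1(1+|q_t|)$. Since $\|q\|\le R$, we conclude that
\begin{equation}\label{eq:ups}
|\upsilon_t|<7\nu_1<\gamma/2\qquad\text{whenever }|q_t|\le2 .
\end{equation}

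If $\frac12\le|q_t|\le2$, then $\upsilon_t\le-1$ by the choice of $\Gamma$, contradicting~\eqref{eq:ups}. So every coordinate has $|q_t|<\frac12$ or $|q_t|>2$. Let $t$ be the first index with $|q_t|<\frac12$, which exists because $|q_N|<\frac14$. Near the output, $\lambda_t=1$ and all other weights vanish. Hence
\[
\nabla_x\bar F=\operatorname{avg}_\xi\nabla\cL(x;z_{t,\xi})-\gamma\sin q_t\,\nabla\cG_t(x).
\]
Lemma~\ref{lem:avg} gives $\|\nabla\cL(x;u_t)\|\le\nu_1+2\nu/3\le\nu$, so the conclusions of Lemma~\ref{lem:stat} hold for $u_t$.

If no record were accused, those conclusions would give $Y\in U_t$ and $\cG_t(x)=1$. Then $\upsilon_t=-\Gamma\Psi'(q_t)-\gamma\cos q_t\le-\gamma/2$, contradicting~\eqref{eq:ups}.
\end{proof}

\subsection{Private Algorithms Rarely Identify a Record}
\begin{lemma}\label{lem:sound}
Over the random loss, the dataset and the coins, the probability that $\mathcal E'$ holds and the output accuses some $\xi\in[P]$ is at most $n\delta$ plus a negligible term.
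\end{lemma}
\begin{proof}
Fix a dataset $S$ and a record $\xi\notin S$. Let $U_t^-$ be $U_t$ without the constraint for $\xi$, and run the algorithm with the gates defined from the sets $U_t^-$. This modified run is independent of $(\zeta_{t,\xi})_t$.

For each call point $x$ of this run and each nonempty $U_t^-$, let $y^*$ be the projection of $Y(x)$ onto $U_t^-$. Since $\|y^*\|\le3$,
\[
\Pr\big[|\ip{y^*}{\zeta_{t,\xi}}|\ge\theta\big]\le2e^{-\ell^2/18}.
\]
If $|\ip{y^*}{\zeta_{t,\xi}}|<\theta$, then by continuity of the projection the true and modified gates agree near $x$. They also agree when $U_t^-$ is empty. So the true and modified runs coincide except with negligible probability. The same tail bound applies to the output of the modified run. Therefore the true output accuses $\xi$ with at most a negligible probability $\varepsilon_0$, uniformly over $S$ and $\xi\notin S$.

Now let $S$ have distinct records, and let $\xi\in S$. Replace $\xi$ by any other record to obtain a neighbor $S'$ with $\xi\notin S'$. Every loss in $\mathcal E$ is admissible. Applying differential privacy to each such loss and averaging,
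\[
\Pr[\mathcal E\text{ holds and the output on }S\text{ accuses }\xi]\le e^\epsilon\varepsilon_0+\delta\le n\varepsilon_0+\delta .
\]
A union bound over $[P]$ gives $Pn\varepsilon_0+n\delta$.
\end{proof}

\subsection{Fast Algorithms Do Not Reach the End}
This step does not use privacy.

\begin{lemma}\label{lem:slow}
Except with negligible probability, the output satisfies $|q_N|<1/4$.
\end{lemma}
\begin{proof}
Fix $S$ and the coins. A call belongs to \emph{phase} $t$ if it starts in the interval $[(t-1)\TT(b),\,t\TT(b))$. Let $\bar f^{(t)}$ be the loss~\eqref{eq:loss} with $q_{t'}$ replaced by $0$ for all $t'\ge t$. In it, the gate $\cG_t$ is multiplied by $\sin0$, and $\lambda_{t'}=0$ for $t'>t$. So $\bar f^{(t)}(\cdot;\xi)$ is determined by $e_1,\dots,e_{t-1}$, the vectors of the links before $t$, and the single vector $z_{t,\xi}$. It agrees with $\bar f(\cdot;\xi)$ near any point at which
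\begin{equation}\label{eq:agree}
|q_{t'}|<\tfrac14\ \text{ for all }t'\ge t,\qquad\text{and}\qquad\dist(Y,U_t)>1/M .
\end{equation}

Consider the modified run in which each call of phase $t$ is answered using $\bar f^{(t)}$. We show that, except with negligible probability, each of its calls satisfies~\eqref{eq:agree} and its output has $|q_N|<1/4$. The true run then coincides with it, which proves the lemma.

\emph{Hidden directions.} Consider a call of phase $t$, or the output with $t=N$. Given $e_1,\dots,e_{t-1}$ and the point, each $e_{t'}$ with $t'\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. Since $\|\bar p\|\le R$, concentration on the sphere and~\eqref{eq:C2} give
\[
\Pr\big[|q_{t'}|\ge\tfrac14\big]\le2e^{-d/(128R^2)}\le2e^{-\ell^2/128}.
\]

\emph{What one worker can know.} Fix a phase $t$ and a worker $k^*$. Condition on all the directions $e_{t'}$ and on the vectors of the links before $t$. This fixes all calls of earlier phases and their answers. Let $\mathcal C$ be the set of calls of phase $t$ that finish, at some worker $k$, strictly before time $t\TT(b)-\Delta_{k^*k}$. By the definition of $\TT(b)$, we have $|\mathcal C|<b$.

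By the triangle inequality for $\Delta$, any call of phase $t$ whose answer can influence a call in $\mathcal C$ is itself in $\mathcal C$. Likewise, the answers to $\mathcal C$ determine all the points at which $k^*$ starts a call during the phase. So we can expose the calls of $\mathcal C$ in order of starting time, revealing $z_{t,\xi}$ whenever a record $\xi$ is used. Each choice of record depends only on vectors revealed earlier.

Let $\mathcal I$ be the set of revealed records, so that $|\mathcal I|+1\le b$. Adaptive choices of this kind do not change the form of the likelihood. The posterior law of $u_t$ is therefore Gaussian, with mean $\sum_{\xi\in\mathcal I}z_{t,\xi}/(|\mathcal I|+1)$ and covariance $\mathbf I/(m(|\mathcal I|+1))$. Thus, conditionally on everything revealed,
\[
W:=\sum_{\xi\in\mathcal I}\zeta_{t,\xi}-u_t=\sum_{\xi\in\mathcal I}z_{t,\xi}-(|\mathcal I|+1)u_t\ \sim\ \mathcal N\Big(0,\frac{|\mathcal I|+1}m\mathbf I\Big).
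\]
Except with negligible probability, $\|W\|\le2\sqrt b$, and every call of $k^*$ in this phase with $\|Y\|\le4$ satisfies
\[
|\ip YW|\le4\ell\sqrt{b/m}\le\tfrac1{20}.
\]

\emph{The gate stays closed.} Suppose that some call of $k^*$ in this phase had $\|Y-y^*\|\le1/M$ for a point $y^*\in U_t$. Then $\|Y\|\le4$, and so
\[
\ip{y^*}W\ge-\frac1{20}-\frac{2\sqrt b}M\ge-\frac7{100}.
\]
On the other hand, $b\theta\le\ell^{1-C_1}\le1/20$, and the definition of $U_t$ gives
\[
\ip{y^*}W\le b\theta-\frac15\le-\frac{15}{100}.
\]
This is a contradiction. A union bound over phases, workers, calls and directions completes the proof.
\end{proof}

\subsection{Completing the Proof}
The records of $S$ are distinct except with probability $n^2/(2P)=1/200$. By Lemmas~\ref{lem:accuse}, \ref{lem:sound} and~\ref{lem:slow}, the algorithm succeeds with probability at most $1/200+n\delta$ plus a negligible term. This is at most $1/5$, where the probability is also over the random loss. Since $\Pr[\mathcal E]\ge1/2$, some loss in $\mathcal E$ has success probability at most $2/5$. That loss is admissible, which proves Theorem~\ref{the:lower}.\qed

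\end{document}
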